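# The Critical Sobolev Order for Self-Consistency of the Fokker-Planck Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A velocity field reproduces the Fokker-Planck equation (FPE) when it equals the drift minus the score of the density it transports. Shen et al. (2022) bounded the squared Wasserstein-2 error by a second-order Sobolev norm of the residual in this identity, and other work has lowered the order to zero. We determine how far the order can be lowered, and at what price. Suppose the potential satisfies $-I\preceq\nabla^2V\preceq LI$. The best constant at order $s$, uniformly in the dimension and the size of the domain, is $\Theta(1)$ for $s\ge0$, is $\Theta(L^{|s|/2})$ for $-1\le s\le0$, and is infinite for $s<-1$. The main lower bound comes from a planar example in which a convex potential repeatedly folds the error, so that many cheap mistakes add up in one direction. The matching upper bound shows that a loss involving no score controls the Wasserstein-2 error. Below order $-1$, the loss can tend to zero while the densities converge to a heat flow with the wrong diffusivity.

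## 1 Introduction

We study the Fokker-Planck equation
$$\partial_t\alpha=\Delta\alpha+\operatorname{div}(\alpha\nabla V),\qquad \alpha(0,\cdot)=\alpha_0,\tag{1}$$
where $V(t,x)$ is a known potential. One way to solve it is to learn a velocity field $f$ and return the density $\rho$ obtained by transporting $\alpha_0$ along $f$. The answer is exact if the *residual*
$$\delta=f+\nabla V+\nabla\log\rho\tag{2}$$
vanishes. Shen et al. (2022) call this property self-consistency. Their potential function $R(f)$ is the time integral of $\|\delta_t\|^2_{W^{2,2}(\rho_t)}$, and their main theorem states that $W_2^2(\rho_t,\alpha_t)=O(R(f))$. Its constant depends on the dimension, the domain, and high derivatives of $f$, $V$ and $\log\alpha_0$.

Two derivatives are known to be unnecessary. Boffi and Vanden-Eijnden (2023) bound the KL divergence by the $L^2(\rho)$ residual, Shen and Wang (2023) extend this to singular interactions, and Li et al. (2023) give a scalable algorithm. At this order, the usual synchronous coupling also gives a Wasserstein bound that needs only a lower bound on $\nabla^2V$. For diffusion models, Khelifa et al. (2026) keep only the gradient part of the error field, which is still a norm of order zero in that field.

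Weaker norms appear in Stein's method, where a measure is compared with an equilibrium (Ledoux et al., 2015; Gorham and Mackey, 2015; see also Xin and Zhang, 2026). Another static relative is the bound on $W_2^2$ by the second Zolotarev distance (Bołbotowski and Bouchitté, 2025). We know of no earlier result that identifies the weakest admissible order for the evolution (1), or the optimal constants at negative orders. Our contribution is the following.

> The self-consistency potential controls the squared Wasserstein-2 error exactly down to Sobolev order $-1$. At an order $s\in[-1,0]$, the optimal constant grows like $L^{|s|/2}$, where $L$ is the upper bound on $\nabla^2V$. This growth is unavoidable in dimension two, even for potentials arbitrarily close to convex.

A residual of order $-1$ acts as a square-integrable perturbation of the diffusion matrix. If the perturbed matrix were positive semidefinite, synchronous coupling would give a constant independent of $L$. It need not be: the hypothesis may diffuse backwards. Our example exploits this, and our upper bound has to allow for it.

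## 2 Preliminaries

**Boundary Condition.** We work on the torus $\mathcal X=\mathbb R^d/l\mathbb Z^d$ over the time interval $[0,1]$. As in Shen et al. (2022), the period $l$ may be arbitrarily large. Functions on $\mathcal X$ are identified with periodic functions on $\mathbb R^d$, and $W_2$ uses the torus distance.

**Velocity Field and the Induced Density.** A smooth periodic field $f$ induces the unique solution of $\partial_t\rho+\operatorname{div}(\rho f)=0$ with $\rho_0=\alpha_0$. An *instance* is a choice of $(d,l,V,\alpha_0,f)$.

**Weighted Sobolev Norms.** For a smooth positive density $\rho$, let $\Delta_\rho g=\rho^{-1}\operatorname{div}(\rho\nabla g)$, acting componentwise on vector fields. This operator is self-adjoint and nonpositive in $L^2(\rho)$. For $s\in\mathbb R$, put
$$\|g\|_{s,\rho}=\|(I-\Delta_\rho)^{s/2}g\|_{L^2(\rho)}.$$
Orders $0$ and $1$ give the usual norms of $L^2(\rho)$ and $W^{1,2}(\rho)$. We omit $\rho$ when it is clear. Expanding in eigenfunctions shows that the norms increase with $s$, that orders $s$ and $-s$ are dual in $L^2(\rho)$, and that
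$$\|g\|_{(1-a)s+as'}\le\|g\|_s^{1-a}\|g\|_{s'}^{a},\qquad 0\le a\le1.\tag{3}$$

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms. The letters $c,C$ denote positive universal constants, and $C_n$ may depend on $n$.

## 3 Methodology

### 3.1 A Scale of Self-Consistency Potential Functions

Define
$$R_s(f)=\int_0^1\|\delta_t\|_{s,\rho_t}^2\,dt.$$
The potential of Shen et al. satisfies $R\ge R_1\ge R_0\ge R_{-1}$. At order $-1$, duality and integration by parts give
$$\|\delta_t\|_{-1}^2=\sup_\varphi\int\Big(2(f_t+\nabla V_t)\cdot\varphi-2\operatorname{div}\varphi-|\varphi|^2-|\nabla\varphi|^2\Big)\rho_t.$$
Thus $R_{-1}$ is a time-integrated squared Stein discrepancy. It requires a maximization, but it involves only particle positions and no derivative of $f$ or $\log\rho$.

### 3.2 Designing the Hard Instance

Suppose the hypothesis merges two nearby bumps at their midpoint. The center of mass does not move, so this is cheap at order $-1$. However, if the corresponding true particles lie on the outer sides of the bumps, both error vectors get longer. A convex potential cannot lengthen these vectors, but it can rotate them with little loss and so prepare another merger. We arrange $n$ rounds of mergers along a binary tree.

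The construction takes place in $\mathbb R^2$ over $[0,3n]$. We periodize and rescale it later. Let $h_0=64$, and define $h_{j+1}>0$ and $\theta_j\in(0,\pi/2)$ by
$$h_{j+1}(\sin\theta_j,\cos\theta_j)=\big(h_j/2+64,\ \sqrt3\,h_j/2\big).\tag{4}$$
Then $h_{j+1}^2=h_j^2+64h_j+64^2$, and therefore
$$h_j+32\le h_{j+1}\le h_j+64,\qquad \theta_j\le\pi/3.\tag{5}$$

**Stages and Cells.** Stage $j\in\{0,\dots,n-1\}$ occupies $[3j,3j+3]$ and consists of three phases of unit length. It has $N=2^{n-1-j}$ cells, with midpoints $a_1(t)<\dots<a_N(t)$. In phases I and III, cell $i$ contains:

- two *beads* $(a_i\pm\xi,0)$, which will carry the hypothesis;
- two *markers* $(a_i\pm\zeta,h\cos\theta)$, which the true diffusion will follow;
- two *rods* from $(a_i\pm b,0)$ to $(a_i\pm(b+h\sin\theta),h\cos\theta)$, along which the potential is creased.

The parameters are as follows.

| Phase | $h$ | $\theta$ | $b$ | $\xi$ | $\zeta$ |
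|---|---|---|---|---|---|
| I | $h_j$ | rises from $0$ to $\pi/6$ | $76+h/2-h\sin\theta$ | $b+4$ | $72+h/2$ |
| III | $h_{j+1}$ | falls from $\theta_j$ to $0$ | $4$ | $0$ | $8+h\sin\theta$ |

The angle is smooth and monotone, is constant near the ends of each phase, and satisfies $|\dot\theta|\le2$. Put $v=h|\dot\theta|$ and let
$$\dot a_i=-(2i-N-1)\,v\cos\theta.\tag{6}$$
In phase II the midpoints and markers stay at rest, while the beads at $a_i\pm80$ merge at $a_i$. By (4), the markers are continuous throughout the stage.

The midpoints are determined backwards in time. In the last stage, $a_1\equiv0$. The final midpoints of any earlier stage are the abscissae of the $N$ beads with which the next stage begins.

**The Hypothesis.** Define an even probability measure $P_t$ on $\mathbb R$. In phases I and III it is uniform on $\{\pm\xi\}$. In phase II it is
$$P_t=p_1\,\mathrm{Unif}\{\pm80\}+p_0\,\mathrm{Unif}\{0\}+q\,\mathrm{Unif}[-80,80],$$
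where $p_1=\cos^4\omega$, $p_0=\sin^4\omega$ and $q=2\sin^2\omega\cos^2\omega$. Here $\omega$ rises smoothly from $0$ to $\pi/2$, is constant near both ends of the phase, and satisfies $|\dot\omega|\le2$.

Fix a probability density $\kappa$ that is the square of a smooth function supported in the unit disc. Set
$$\nu_t(z)=\frac1N\sum_{i=1}^N\int\kappa\big(z-(a_i+r)e_1\big)\,P_t(dr).\tag{7}$$
The definitions agree at integer times and are constant near them. Hence $\nu$ is smooth, and $\nu_{3n}=\kappa$.

## 4 Analysis

We use two assumptions.

**Assumption 1 (Smoothness).** The functions $V,f,\alpha_0$ are smooth and periodic, and $\alpha_0>0$.

**Assumption 2 (Curvature of the potential).** For given $\lambda>0$ and $L\ge1$, we have $-\lambda I\preceq\nabla^2V_t\preceq LI$ for all $t$.

Let $\mathsf C(s,\lambda,L)\in[0,\infty]$ be the least constant such that every instance satisfying these assumptions obeys
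$$\sup_{t\in[0,1]}W_2^2(\rho_t,\alpha_t)\le\mathsf C(s,\lambda,L)\,R_s(f).$$

**Theorem 1 (main result).** *If $s\ge-1$ and $\sigma=\max\{0,-s\}$, then*
$$c\,L^{\sigma/2}\le\mathsf C(s,\lambda,L)\le8e^{2\lambda+1}(L+\lambda)^{\sigma/2}.$$
*If $s<-1$, then $\mathsf C(s,\lambda,L)=\infty$. The lower bounds hold in every fixed dimension $d\ge2$. For $d\ge3$, they hold with time-independent potentials.*

The theorem follows from three propositions.

**Proposition 2.** *Let $n\ge1$ be an integer, $m\in(0,1)$ and $\lambda>0$. There is an instance with $d=2$, satisfying Assumptions 1 and 2 with $L=1600n^2$, such that*
$$W_2^2(\rho_1,\alpha_1)\ge20\,mn,\qquad R_{-\sigma}(f)\le C\,mn^{1-\sigma}\quad\text{for all }\sigma\in[0,1].$$
*The same holds with $d=3$ and $V$ independent of time.*

**Proposition 3.** *Under Assumptions 1 and 2, for all $\sigma,\tau\in[0,1]$,*
$$W_2^2(\rho_\tau,\alpha_\tau)\le8e^{2\lambda+1}(L+\lambda)^{\sigma/2}R_{-\sigma}(f).$$

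**Proposition 4.** *Let $d=1$, $l=2\pi$, $V=0$ and $\alpha_0=(1+\frac12\cos x)/2\pi$. There are smooth fields $f_N$ such that $R_s(f_N)\to0$ for every $s<-1$, while their densities satisfy $W_2(\rho_1,\alpha_1)\ge0.015$.*

**Corollary 5.** *For a fixed equation and $s\ge-1$, the condition $R_s(f_N)\to0$ implies convergence in $W_2$, with no uniform regularity of the $f_N$. This fails for $s<-1$. Moreover, for $s<0$ no error bound that vanishes with $R_s$ can be uniform in both $L$ and $l$.*

For the last assertion, take $m=1/(2n)$ in Proposition 2.

**Remark 6.** Below order $-1$, the linear estimate fails even under the three regularity assumptions of Shen et al. with fixed constants. It also fails if order $-2$ is instead defined by duality with their norm $W^{2,2}(\rho)$. Appendix D proves both statements, together with Proposition 4.

We turn to Proposition 2. The first lemma realizes the motion of Section 3.2 by a convex potential. It is proved in Appendix A.

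**Lemma 7.** *There is a smooth $U:[0,3n]\times\mathbb R^2\to\mathbb R$, vanishing in phase II and near integer times, such that*
$$0\preceq\nabla^2U_t\preceq512n\,I,\qquad|\nabla U_t|\le C_n.$$
*In phases I and III, on the unit disc around each bead or marker, $-\nabla U_t$ equals the velocity of that point.*

The second lemma bounds the residual of $\nu$ independently of $n$. It is proved in Appendix B.

**Lemma 8.** *There is a smooth, compactly supported field $F$ such that*
$$\partial_t\nu=\Delta\nu+\operatorname{div}(\nu\nabla U)-\operatorname{div}F$$
*and, for every $t$ and every smooth field $\varphi$,*
$$\Big|\int\varphi\cdot F_t\Big|\le C\min\big\{\|\varphi\|_{L^2(\nu_t)},\ \|\nabla\varphi\|_{L^2(\nu_t)}\big\}.\tag{8}$$

**Proof of Proposition 2.** We treat $d=2$ here. Appendix E removes the time dependence.

*Periodization.* Put $T=3n$ and $\epsilon=\min\{\lambda,1\}/(100n)$. Let $0\le\chi\le1$ be a smooth cutoff that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. Set $V_t^0=\chi(\cdot/M)U_t$. Since $U$ has bounded gradient,
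$$\nabla^2V_t^0=\chi(\cdot/M)\nabla^2U_t+O(C_n/M).$$
Choose $M$ so large that
$$-\epsilon I\preceq\nabla^2V_t^0\preceq(512n+\epsilon)I$$
and that the open disc of radius $M$ contains all markers and the supports of $\nu$ and $F$. Extend $V^0,\nu,F$ periodically with a period $l>4M$, and call the extended potential $V$.

Let $\gamma$ solve the FPE for $V$ from the uniform density. It is smooth and positive. The maximum principle gives $\gamma_t\le l^{-2}\exp(t\sup\Delta V)\le C_nl^{-2}$. Define
$$\rho=m\nu+(1-m)\gamma,\qquad \alpha_0=\rho_0,\qquad f=-\nabla V-\nabla\log\rho+mF/\rho.$$
By Lemma 8, $f$ induces $\rho$, and $\rho\delta=mF$. Since $m\nu\le\rho$, (8) gives
$$\Big|\int\varphi\cdot\delta_t\,\rho_t\Big|\le C\sqrt m\,\min\big\{\|\varphi\|_{L^2(\rho_t)},\ \|\nabla\varphi\|_{L^2(\rho_t)}\big\}.\tag{9}$$

*The true solution follows the markers.* Choose an initial bead uniformly at random, and let $Y_0$ be its position plus an independent offset with density $\kappa$. Let $dY=-\nabla V_t(Y)\,dt+\sqrt2\,dB$ in $\mathbb R^2$, with $B$ an independent Brownian motion. On the torus,
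$$\alpha_t=m\operatorname{Law}(Y_t)+(1-m)\gamma_t.$$

Follow the chosen bead through its mergers. In each stage, let $y_t$ be the marker with the same cell and sign as that bead at the start of the stage. The marker's offset from the bead is $(\pm8,h_{j+1})$ both at the end of stage $j$ and at the start of stage $j+1$, possibly with different signs. Thus $y$ jumps by at most $16$ between stages.

Within a stage, $\dot y=-\nabla V_t(y)$ by Lemma 7. For $\mathrm{err}(t)^2=\mathbb E|Y_t-y_t|^2$, Itô's formula gives
$$\tfrac{d}{dt}\mathrm{err}^2\le2\epsilon\,\mathrm{err}^2+4.\tag{10}$$
One stage therefore changes $\mathrm{err}$ to at most $e^{3\epsilon}(\mathrm{err}+4)$. Initially $\mathrm{err}\le1+\sqrt{8^2+64^2}\le66$. Counting $n$ stages and $n-1$ jumps,
$$\mathrm{err}(T)\le e^{3n\epsilon}(50+20n)\le60+24n.\tag{11}$$

*The final error.* The function $g(z)=(h_n-\operatorname{dist}(z,l\mathbb Z^2))_+$ is $1$-Lipschitz. It vanishes at the final markers $(\pm8,h_n)$, and it is at least $h_n-1$ on the support of $\nu_T$. Hence
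$$W_2(\rho_T,\alpha_T)\ge\|g\|_{L^2(\rho_T)}-\|g\|_{L^2(\alpha_T)}\ge\sqrt m\,\big(h_n-1-\mathrm{err}(T)\big)-C_n/l.$$
By (5), $h_n\ge64+32n$. So the right side is at least $8n\sqrt m$ when $l$ is large.

*Rescaling.* Put $\tilde V(t,x)=V(Tt,\sqrt Tx)$ and $\tilde f(t,x)=\sqrt Tf(Tt,\sqrt Tx)$, and rescale the densities accordingly. This is an instance on $[0,1]$ with
$$-\lambda I\preceq\nabla^2\tilde V\preceq1600n^2I,\qquad W_2^2(\tilde\rho_1,\tilde\alpha_1)\ge64mn^2/T\ge20mn.$$
Its residual is $\tilde\delta(t,x)=\sqrt T\delta(Tt,\sqrt Tx)$. Applying (9) to $\varphi(z)=\sqrt T\tilde\varphi(z/\sqrt T)$ yields
$$\|\tilde\delta_t\|_0^2\le Cmn,\qquad\|\tilde\delta_t\|_{-1}^2\le Cm.$$
Interpolation (3) completes the proof. ∎

For Proposition 3, we evolve a Kantorovich potential by the backward equation, as in Natile et al. (2011). The usual quadratic infimal convolution has no lower Hessian bound, so it cannot absorb backward diffusion. We use instead a Lasry–Lions (1986) envelope, written as the transform of a weak transport cost (Gozlan et al., 2017) of the variance-corrected type studied by Alibert et al. (2019). The Hessian term below is a dual form of the dissipation used by Bolley et al. (2012). The new point is the resulting pointwise inequality, with the sharp choice of $\eta$.

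**Lemma 9.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal L=\partial_t+\Delta-\nabla V\cdot\nabla$, and let $\psi$ be a smooth periodic solution of $\mathcal L\psi=0$ on $[0,\tau]$. Put $\eta=(L+\lambda)^{-1/2}$, $k(t)=e^{(2\lambda+1)(1-t)}$ and*
$$\phi_t(x)=\inf_Y\Big\{\mathbb E\psi_t(Y)+\frac{k(t)}2\big(\mathbb E|Y-x|^2+\eta|\mathbb EY-x|^2\big)\Big\},\tag{12}$$
*where $Y$ ranges over square-integrable random vectors in $\mathbb R^d$. Then $\phi$ is periodic, Lipschitz in $(t,x)$, and uniformly $C^{1,1}$ in $x$. With $c_0=e^{-2\lambda-1}/16$,*
$$\mathcal L\phi\le-c_0\big(|\nabla\phi|^2+\eta|\nabla^2\phi|^2\big)\quad\text{almost everywhere}.\tag{13}$$

The proof is in Appendix C.

**Proof of Proposition 3.** Let $g$ be smooth and periodic. Solve $\mathcal L\psi=0$ with $\psi_\tau=g$, and define $\phi$ by (12). By (2) and integration by parts, for almost every $t$,
$$\frac d{dt}\int\phi_t\rho_t=\int(\mathcal L\phi)\rho_t+\int\nabla\phi_t\cdot\delta_t\,\rho_t.$$
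Since $\eta\le1$, we have $\eta^\sigma(1+a)^\sigma\le1+\eta a$ for $a\ge0$. Applying this to the eigenvalues of $-\Delta_{\rho_t}$ gives
$$\eta^\sigma\|\nabla\phi_t\|_\sigma^2\le\int\big(|\nabla\phi_t|^2+\eta|\nabla^2\phi_t|^2\big)\rho_t.$$
Therefore (13) implies
$$\frac d{dt}\int\phi_t\rho_t\le-c_0\eta^\sigma\|\nabla\phi_t\|_\sigma^2+\|\nabla\phi_t\|_\sigma\|\delta_t\|_{-\sigma}\le\frac{\|\delta_t\|_{-\sigma}^2}{4c_0\eta^\sigma}.$$

Let $Qg(x)=\inf_y\{g(y)+|x-y|^2/2\}$. We have $\phi_\tau\ge Qg$ because $k\ge1$, and $\phi_0\le\psi_0$ by choosing $Y=x$. Also $\int\psi_0\alpha_0=\int g\,\alpha_\tau$. Integrating in time,
$$\int Qg\,\rho_\tau-\int g\,\alpha_\tau\le\frac{R_{-\sigma}(f)}{4c_0\eta^\sigma}.$$
By Kantorovich duality (Villani, 2009, Theorem 5.10) and uniform approximation by smooth functions, the supremum of the left side over $g$ is $\frac12W_2^2(\rho_\tau,\alpha_\tau)$. ∎

**Proof of Theorem 1.** The upper bound follows from Proposition 3 and monotonicity in $s$. The case $s<-1$ is Proposition 4. For $s\in[-1,0]$ and $L\ge1600$, apply Proposition 2 with $n=\lfloor\sqrt L/40\rfloor$.

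In the remaining cases, a universal positive lower bound suffices. Take the equation of Proposition 4, with $\rho_t(x)=\alpha_t(x-\pi t)$ and $f=\pi-\partial_x\log\rho$. Then $\delta\equiv\pi$, so $R_s=\pi^2$ for every $s$. Testing against $\cos x$ gives $W_2(\rho_1,\alpha_1)\ge1/(2e)$.

Finally, each example extends to higher dimensions by taking a product with the uniform density. This preserves $R_s$ and does not decrease $W_2$. ∎

## 5 Conclusion

The Sobolev order in the theorem of Shen et al. can be lowered by exactly three. The first two derivatives cost nothing. The third costs a factor $\sqrt L$, and each fraction of it costs the corresponding power. Our hard instance uses two dimensions and a period at least exponential in $\sqrt L$. We have not determined the optimal dependence on $L$ in dimension one, or for a fixed period. The upper bound applies in both settings.

## Appendix A. Proof of Lemma 7

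*Separation of the cells.* Put $g_i=a_{i+1}-a_i$, and set $\xi=80$ in phase II. We claim that
$$g_i-2\xi\ge32,\qquad g_i-2\zeta\ge16.\tag{14}$$
We use backward induction on the stage. The last stage has one cell, so there is nothing to prove.

If (14) holds in stage $j+1$, its initial beads are at least $32$ apart. At the end of stage $j$ we then have $g_i\ge32$, $\xi=0$ and $\zeta=8$, which gives (14). In phases I and III,
$$\dot g_i=-2v\cos\theta,\qquad \dot\xi,\dot\zeta\in\{0,-v\cos\theta\}.$$
Both left sides of (14) are thus nonincreasing, so the bounds propagate backwards through these phases. Across phase II, $g_i-2\zeta$ is constant, and the first bound follows from the second because $\zeta\ge104$. This proves the claim.

*The potential.* Fix a smooth $\beta$ with $0\le\beta''\le1$, with $\beta'=0$ on $(-\infty,-1]$ and $\beta'=1$ on $[1,\infty)$. The rods have outward unit normals and signed distance functions
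$$u_\pm=(\pm\cos\theta,-\sin\theta),\qquad r_{i,\pm}(z)=u_\pm\cdot\big(z-(a_i\pm b)e_1\big).$$
Let $\iota=0$ in phase I and $\iota=1$ in phase III. Define
$$U_t(z)=v\sum_{i,\pm}\beta\big(r_{i,\pm}(z)\big)+(N-\iota)\,v\sin\theta\,z_2,$$
and let $U_t=0$ in phase II. This function is convex in $z$ and has bounded gradient. It is smooth because $v$ vanishes near integer times.

By (14) and $\cos\theta\ge1/2$, the strips $\{|r_{i,\pm}|<1\}$ with a common sign are disjoint. Hence $\nabla^2U_t\preceq2vI$. Since $h\le128n$, we have $2v\le512n$.

*The velocities.* By the table and (14), every bead and marker has horizontal distance at least $4$ from every rod. So $|r_{i,\pm}|\ge2$ at that point, and $\nabla U_t$ is constant on the unit disc around it.

Consider a bead or marker of cell $i$ that lies between its two rods. Then $\beta'=1$ exactly for the $+$ rods of the $i-1$ cells to its left and the $-$ rods of the $N-i$ cells to its right. By (6),
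$$-\nabla U_t=\big(\dot a_i,\ -(1-\iota)v\sin\theta\big).\tag{15}$$
If instead the point lies outside the $\pm$ rod of its cell, we add $-vu_\pm$ and obtain
$$-\nabla U_t=\big(\dot a_i\mp v\cos\theta,\ \iota v\sin\theta\big).\tag{16}$$

In phase I, $v=h\dot\theta$, the markers lie between the rods, and the beads lie outside. Differentiating their positions gives (15) and (16), respectively. In phase III, $v=-h\dot\theta$, the beads lie between the rods, and the markers lie outside. Their velocities are again (15) and (16), respectively. ∎

## Appendix B. Proof of Lemma 8

In phases I and III, Lemma 7 gives $\partial_t\nu=\operatorname{div}(\nu\nabla U)$. We take $F=\nabla\nu$.

In phase II, define
$$\Sigma_t(r)=\frac{\dot p_1(80^2-r^2)-\dot p_0(80-|r|)^2}{320}\,\mathbf 1_{\{|r|\le80\}}.$$
Differentiating twice in the sense of distributions gives $\partial_tP_t=\Sigma_t''$. Therefore $\partial_t\nu=-\operatorname{div}w$, where
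$$w_t(z)=-\frac{e_1}N\sum_i\int\kappa\big(z-(a_i+r)e_1\big)\Sigma_t'(r)\,dr.$$
Since $U=0$ in this phase, we take $F=\nabla\nu+w$. The field $w$ vanishes near integer times, so $F$ is smooth.

It remains to prove (8) for each term. First,
$$\Big|\int\varphi\cdot\nabla\nu_t\Big|=\Big|\int\nu_t\operatorname{div}\varphi\Big|\le\sqrt2\,\|\nabla\varphi\|_{L^2(\nu_t)}.$$
Also, $\nu_t$ is a mixture of translates of $\kappa$, and $|\nabla\kappa|\le C\sqrt\kappa$. The Cauchy–Schwarz inequality therefore bounds the same integral by $C\|\varphi\|_{L^2(\nu_t)}$.

Next, $|\dot p_0|+|\dot p_1|\le C\sqrt q$, so $|\Sigma_t|+|\Sigma_t'|\le C\sqrt q$. Since $P_t\ge q\,\mathrm{Unif}[-80,80]$, every smooth $u$ satisfies
$$\Big|\int u\,\Sigma_t'\Big|=\Big|\int u'\,\Sigma_t\Big|\le C\min\big\{\|u\|_{L^2(P_t)},\ \|u'\|_{L^2(P_t)}\big\}.$$
Apply this to $u(r)=\varphi_1(z+(a_i+r)e_1)$. Averaging over $i$ and $z\sim\kappa$ and using Jensen's inequality gives (8) for $w$. ∎

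## Appendix C. Proof of Lemma 9

Write
$$D=Y-x,\quad \bar D=\mathbb ED,\quad \mathcal E=\mathbb E|D|^2+\eta|\bar D|^2,\quad K=k(1+\eta),\quad B=\frac{K^2}{k\eta}.$$

*Regularity.* Comparison with $Y=x$ allows us to restrict the infimum to $\mathcal E\le2(\max\psi-\min\psi)$. Along a minimizing sequence, the laws are then tight and their first moments are uniformly integrable. Lower semicontinuity gives a minimizer. Written as an infimum over $D$, formula (12) also shows that $\phi$ is periodic and Lipschitz in $(t,x)$.

The function $\phi_t-\frac K2|x|^2$ is an infimum of affine functions of $x$, so it is concave. Completing a square gives
$$\phi_t(x)+\frac{B-K}2|x|^2=\inf_Y\Big\{\mathbb E\Big[\psi_t(Y)+\frac k2|Y|^2\Big]+\frac{k\eta}2\Big|\mathbb EY-\frac K{k\eta}x\Big|^2\Big\}.$$
The expression in braces is jointly convex in $x$ and the law of $Y$, so its infimum is convex in $x$. Thus $\phi_t$ is $C^{1,1}$, with
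$$(K-B)I\preceq\nabla^2\phi_t\preceq KI.\tag{17}$$

*Optimality conditions.* For almost every $(t,x)$ with $0<t<\tau$, the derivative $\partial_t\phi$ exists and $\nabla\phi_t$ is differentiable at $x$. Fix such a point and a minimizer $Y$. Perturbing $Y$ by bounded functions of $Y$ gives
$$\nabla\psi_t(Y)=-k(D+\eta\bar D)\quad\text{almost surely}.\tag{18}$$
Using the same $Y$ as a competitor at nearby times and points gives
$$\partial_t\phi=\mathbb E\,\partial_t\psi_t(Y)-(\lambda+\tfrac12)k\mathcal E,\qquad \nabla\phi=-K\bar D=\mathbb E\nabla\psi_t(Y).\tag{19}$$

*The diffusion term.* Let $H=\nabla^2\phi_t(x)$ and $G=\mathbb E\nabla^2\psi_t(Y)$. Use $Y+w$ as a competitor at $x+u$, for deterministic $u,w$. Comparing second-order terms yields
$$u^\top Hu\le w^\top Gw+K|u-w|^2.$$
Take for $w$ a unit eigenvector of $H$ with eigenvalue $a$, and take $u=(1+a/B)w$. By (17), $K-a\le B$, so
$$w^\top Gw\ge a+\frac{2a^2}B-\frac{(K-a)a^2}{B^2}\ge a+\frac{a^2}B.$$
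Summing over an orthonormal eigenbasis,
$$\operatorname{tr}H-\operatorname{tr}G\le-|H|^2/B.\tag{20}$$

*The drift term.* We have $\nabla V_t(Y)-\nabla V_t(x)=SD$, where $S=\int_0^1\nabla^2V_t(x+rD)\,dr$ is symmetric and $-\lambda I\preceq S\preceq LI$. Symmetry allows us to complete a square, which is the mechanism behind the cocoercivity inequality of Baillon and Haddad (1977):
$$-D^\top S(D+\eta\bar D)=-\Big(D+\frac\eta2\bar D\Big)^{\!\top}S\Big(D+\frac\eta2\bar D\Big)+\frac{\eta^2}4\bar D^\top S\bar D.$$
The expectation of the right side is at most $\lambda\mathcal E+\frac14\eta^2(L+\lambda)|\bar D|^2$. By (18) and the choice of $\eta$,
$$\mathbb E\big[SD\cdot\nabla\psi_t(Y)\big]\le k\big(\lambda\mathcal E+\tfrac14|\bar D|^2\big).\tag{21}$$

*Conclusion.* By (19) and $\mathcal L\psi=0$,
$$\mathcal L\phi=\operatorname{tr}H-\operatorname{tr}G+\mathbb E\big[SD\cdot\nabla\psi_t(Y)\big]-(\lambda+\tfrac12)k\mathcal E.$$
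Insert (20) and (21), and use $\mathcal E\ge|\bar D|^2$:
$$\mathcal L\phi\le-\frac{|H|^2}B-\frac k4|\bar D|^2=-\frac k{K^2}\Big(\eta|H|^2+\frac14|\nabla\phi|^2\Big).$$
Since $K^2/k\le4e^{2\lambda+1}$, this proves (13). ∎

## Appendix D. Proofs of Proposition 4 and Remark 6

**Proposition 4.** The example uses the harmonic-mean formula of classical one-dimensional homogenization. The true solution is $\alpha_t=(1+\frac12e^{-t}\cos x)/2\pi$. Let $\bar\rho_t=\alpha_{\sin t}$, which solves the heat equation with diffusivity $\cos t$. For an integer $N\ge3$, set
$$\rho_t=\bar\rho_t\,(1+\sin t\cos Nx).$$
These are probability densities with $\rho_0=\alpha_0$. They are bounded above and away from zero, uniformly in $N$ and $t\in[0,1]$.

The function $\partial_t(\bar\rho_t\sin t)\cos Nx$ is a combination of the frequencies $N-1$, $N$, $N+1$ with bounded coefficients. It therefore equals $-j'$ for a smooth periodic $j$ with $|j|\le C/N$. The field $f_N=(j-\cos t\,\bar\rho')/\rho$ induces $\rho$, and
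$$\rho\delta=j+(\rho A)',\qquad A=1-\frac{\cos t}{1+\sin t\cos Nx}.$$
The mean of $(1+\sin t\cos y)^{-1}$ over $y$ is $1/\cos t$. Thus $A$ is bounded and has mean zero over its period $2\pi/N$. Its primitive $u=\int_0^xA$ is periodic, satisfies $|u|\le C/N$, and gives $\delta=j/\rho+\Delta_\rho u$.

For $-2\le s<-1$, interpolation (3) yields
$$\|\Delta_\rho u\|_s\le\|u\|_{s+2}\le\|u\|_0^{-1-s}\|u\|_1^{s+2}\le CN^{1+s}.\tag{22}$$
Hence $R_s(f_N)\le CN^{2+2s}\to0$. Smaller $s$ follow by monotonicity. On the other hand, testing against $\cos x$ gives
$$W_2(\rho_1,\alpha_1)\ge\tfrac14\big(e^{-\sin1}-e^{-1}\big)>0.015.\qquad∎$$

**Remark 6.** On the same circle, take $V=0$ and $\alpha\equiv1/2\pi$. Put
$$\epsilon=N^{-7},\quad a(t)=\epsilon te^{-N^2(1-t)},\quad \rho=\frac{1+a\cos Nx}{2\pi},\quad f=-\frac{\dot a\sin Nx}{2\pi N\rho}.$$
Then $f$ induces $\rho$, and its first five spatial derivatives are bounded uniformly in $N$. The assumptions of Shen et al. therefore hold with fixed constants. Testing against $N^{-1}\cos Nx$ gives $W_2^2(\rho_1,\alpha_1)\ge\epsilon^2/(4N^2)$.

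The residual satisfies $\rho\delta=(b\cos Nx)'$ with $b=(a+\dot a/N^2)/2\pi$, and $\int_0^1b^2\,dt\le C\epsilon^2N^{-2}$. Choose $c_t\in[-1,1]$ so that $b(\cos Nx+c_t)/\rho$ has mean zero, and let $u$ be its primitive vanishing at $0$. Then $\delta=\Delta_\rho u$, with $|u'|\le C|b|$ and $|u|\le C|b|/N$. As in (22),
$$R_s(f)\le C\epsilon^2N^{2s}=o(\epsilon^2N^{-2}),\qquad-2\le s<-1.$$
Smaller $s$ again follow by monotonicity. Finally, two integrations by parts bound the norm of $\delta$ in the dual of $W^{2,2}(\rho)$ by $C|b|/N$. The corresponding potential is at most $C\epsilon^2N^{-4}$. ∎

## Appendix E. Time-Independent Potentials in Proposition 2

We add a coordinate $r$ that acts as a fast clock. Extend $V_t^0$ by zero outside $[0,T]$, which preserves smoothness. Let $\chi_1$ be a one-dimensional cutoff, and put
$$W(z,r)=V^0_{r/\Omega}(z)-\Omega\,r\,\chi_1(r/M').$$
First choose $\Omega$ large, and then $M'$ much larger. Below, the constants in $O(\cdot)$ may depend on $V^0$.

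Derivatives of the first term that involve $r$ are $O(1/\Omega)$. The second term has Hessian $O(\Omega/M')$. We can therefore arrange that
$$-2\epsilon I\preceq\nabla^2W\preceq(512n+2\epsilon)I.$$
For $t\in[0,T]$ and $|r-\Omega t|\le1$, we also have
$$-\nabla W=(-\nabla V_t^0,\ \Omega)+O(1/\Omega).\tag{23}$$
Each term of $W$ is compactly supported in the variables on which it depends, so $W$ can be periodized with any large period.

Let $\kappa_1$ be a one-dimensional analogue of $\kappa$, evaluated at $r-\Omega t$. Replace $\nu_t$ by $\nu_t\kappa_1$, and $y_t$ by $(y_t,\Omega t)$. By (23), the equation of Lemma 8 holds for $W$ with the flux
$$(F\kappa_1,\ \nu\kappa_1')+O(1/\Omega)\,\nu\kappa_1.$$
The first term satisfies (8), by Fubini's theorem and the argument of Appendix B. After rescaling, the second contributes $O(\sqrt{mT}/\Omega)$ to $\|\tilde\delta_t\|_0$, and hence also to $\|\tilde\delta_t\|_{-1}$. This is at most $\sqrt m$ for large $\Omega$.

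For large $\Omega$, inequality (10) becomes
$$\tfrac d{dt}\mathrm{err}^2\le4\epsilon\,\mathrm{err}^2+O(1/\Omega)\,\mathrm{err}+6\le6\epsilon\,\mathrm{err}^2+8.$$
We still have $\mathrm{err}(0)\le66$, so
$$\mathrm{err}(T)\le e^{9n\epsilon}(50+21n)\le60+24n.$$
This is the bound in (11). The rest of the proof applies with the same test function $g(z)$, now using $\gamma_t\le C_nl^{-3}$. ∎
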